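# Full Genericity in Linear Conic Programming—A Characterization and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over any proper cone $\mathcal K\subset\mathbb R^m$, almost every primal and dual feasible conic program has unique, nondegenerate, and strictly complementary optimal solutions. Dür, Jargalsaikhan, and Still proved that in semidefinite programming these properties are also stable under perturbation of all data at almost every such instance. They asked whether the same holds for general cones.

We answer this question negatively and determine the cones for which the statement is true. It holds for all numbers of variables $1\le n\le m-1$ if and only if a certain set has Lebesgue measure zero, namely the closure of the differences $X-Y$ of pairs that are complementary but not strictly so. For $m\ge4$, every proper cone is a limit of cones for which each of the three properties fails on a dense set of feasible instances, for all these $n$ at once.

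**Keywords:** conic optimization • generic properties • stability • uniqueness • nondegeneracy • strict complementarity

## 1. Introduction

Let $\mathcal K\subset\mathbb R^m$ be a proper (closed, convex, pointed, full-dimensional) cone with dual $\mathcal K^*$. We study the programs

$$\max\ c^Tx\quad\text{s.t. } X:=B-Ax\in\mathcal K,\tag{P}$$

$$\min\ \langle B,Y\rangle\quad\text{s.t. } A^TY=c,\ \ Y\in\mathcal K^*,\tag{D}$$

where $A\in\mathbb R^{m\times n}$. Throughout, $1\le n\le m-1$. We write $\mathcal P^1_n$ for the set of instances $Q=(A,B,c)$ for which both programs are feasible. Following Dür et al. [6], a subset of $\mathcal P_n^1$ is *weakly generic* if its complement in $\mathcal P_n^1$ is a Lebesgue null set. It is *generic* if it is also open in $\mathcal P_n^1$.

Uniqueness, nondegeneracy, and strict complementarity of the optimal solutions are weakly generic. This was shown by Alizadeh et al. [1] for semidefinite programming (SDP). For general cones it is due to Pataki and Tunçel [11], who used a theorem of Larman [9]; see also Drusvyatskiy and Lewis [4] and Dür et al. [6, Theorem 5].

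Openness has been obtained under structural assumptions. For SDP, Dür et al. [6, Theorem 10] prove that the three properties hold on a generic set on which the ranks of the solutions are locally constant. Bolte et al. [3] and Drusvyatskiy et al. [5] treat semialgebraic and tame problems, with the objective and, in [5], the right-hand side as parameters. All these arguments decompose the problem into smooth manifolds. The case of an arbitrary cone is posed as an open problem in [6, Sections 5 and 6]. An example in the introduction of [5] shows that Lipschitz dependence of solutions can fail everywhere. That example is smooth and strictly convex, so it does not decide the question.

We solve the problem as follows.

- We attach a closed set $\Sigma\subset\mathbb R^m$ to the cone. At an instance with the three properties, they are jointly stable exactly when the optimal pair satisfies $X-Y\notin\Sigma$ (Theorem 1).
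- They are jointly generic for every $n$ if and only if $\Sigma$ is a null set. We also give the criterion for a single $n$, the exact probability that a Gaussian instance is feasible but unstable, and the corresponding results with locally constant face dimensions (Theorem 2). This extends [6, Theorem 10] to precisely the cones for which it is valid.
- For every $m\ge3$ and every $n$ there is a cone with no stable instance. For $m\ge4$, the cones with no stable instance for any $n$ are dense among proper cones (Theorem 3 and Proposition 2).
- If uniqueness alone holds on an open dense subset of $\mathcal P_n^1$ for every $n$, then so do all three properties (Theorem 4).

Section 2 fixes the terminology. Section 3 treats a single instance, and Section 4 proves the characterization. Section 5 contains the counterexamples, and Section 6 examines the role of uniqueness.

## 2. Preliminaries

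For $X\in\mathcal K$ and $Y\in\mathcal K^*$ put
$$E(Y):=\mathcal K\cap Y^\perp,\qquad E^*(X):=\mathcal K^*\cap X^\perp .$$
These faces are denoted $\mathrm G^\triangle(Y)$ and $\mathrm J^\triangle(X)$ in [6]. The pair $(X,Y)$ is *complementary* if $\langle X,Y\rangle=0$. It is *strictly complementary* if
$$X\in\operatorname{ri}E(Y)\quad\text{and}\quad Y\in\operatorname{ri}E^*(X).$$
Thus we require both one-sided conditions discussed in [6, Remark 5].

By Moreau's theorem [10], every $Z\in\mathbb R^m$ equals $X(Z)-Y(Z)$ for exactly one complementary pair. Here $X(Z)$ is the projection of $Z$ onto $\mathcal K$, and both $X(\cdot)$ and $Y(\cdot)$ are 1-Lipschitz. We identify $Z$ with this pair $(X,Y)$ and set
$$U(Z):=\operatorname{span}E(Y),\quad V(Z):=\operatorname{span}E^*(X),\quad p(Z):=\dim U(Z),\quad q(Z):=\dim V(Z).$$
Let $\Omega_0:=\mathbb R^m\setminus(\mathcal K\cup-\mathcal K^*)$ be the open set on which $X\neq0$ and $Y\ne0$.

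Let $L:=\operatorname{im}A$. We say that $Z$ *solves* $Q$ if $X(Z)$ and $Y(Z)$ are feasible for (P) and (D). Since the duality gap equals $\langle X,Y\rangle$, the sets of optimal slacks and of dual optimal solutions are then
$$(X+L)\cap E(Y)\qquad\text{and}\qquad (Y+L^\perp)\cap E^*(X).\tag{1}$$
As in [6, 11], $X$ is *nondegenerate* if $V(Z)\cap L^\perp=\{0\}$, and $Y$ is *nondegenerate* if $U(Z)\cap L=\{0\}$. By (1), if both hold, then $Z$ is the only solution of $Q$.

**Definition 1.** An instance is *regular* if $\operatorname{rank}A=n$ and it has a strictly complementary solution with $X$ and $Y$ nondegenerate. It is *stable* if all instances in some neighborhood are regular. It is *rank stable* if, in addition, the values of $p$ and $q$ at the solution are constant on some neighborhood.

The solution of a regular instance is unique, and it lies in $\Omega_0$ because $1\le n\le m-1$. For a regular SDP instance with $\operatorname{rank}X=s$ and $\operatorname{rank}Y=r$, we have $p=s(s+1)/2$ and $q=r(r+1)/2$. So rank stability is the property established in [6, Theorem 10].

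We use the known weak genericity result in the following form. The second half of strict complementarity follows by applying the cited result to the dual.

**Lemma 1** (see [11] and [6, Theorem 5 and Remark 6]). *Let $A$ have rank $n$. For almost all $(B,c)$, if $(A,B,c)\in\mathcal P_n^1$, then this instance is regular.*

Suppose that $Z$ solves $Q$, with $X=B-Ax$. For any $A'$ and $Z'$ define
$$Q[A',Z']:=\big(A',\ X(Z')+A'x,\ A'^TY(Z')\big).\tag{2}$$
This instance is solved by $Z'$, and it tends to $Q$ as $(A',Z')\to(A,Z)$.

**Lemma 2.** (a) *Every weakly generic subset of $\mathcal P^1_n$ is dense in $\mathcal P_n^1$.*

(b) *Let $Q$ be regular with solution $Z$, and let $Q_k\to Q$. Then $Q_k$ has a solution for large $k$, and any choice of solutions $Z_k$ converges to $Z$.*

**Proof.** If $\operatorname{rank}A=n$, then Slater points $X^\circ=B-Ax^\circ$ and $Y^\circ$ of $Q$ persist along any sequence $Q_k\to Q$. Indeed, take
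$$X_k^\circ=B_k-A_kx^\circ,\qquad Y_k^\circ=Y^\circ+A_k(A_k^TA_k)^{-1}(c_k-A_k^TY^\circ).$$

(a) Let $X=B-Ax$ and $Y$ be feasible. Approximate $A$ by $A'$ of rank $n$, and $X,Y$ by interior points $X',Y'$ of the cones. Then $(A',X'+A'x,A'^TY')$ is an interior point of $\mathcal P_n^1$. So the interior of $\mathcal P^1_n$ is dense, which gives (a).

(b) Nondegeneracy implies both Slater conditions for $Q$ [6, Theorem 6]. Hence $Q_k$ has a solution for large $k$ by conic duality. The orthogonality of $X_k-X_k^\circ$ and $Y_k-Y_k^\circ$ gives
$$\langle X_k,Y_k^\circ\rangle+\langle X_k^\circ,Y_k\rangle=\langle X_k^\circ,Y_k^\circ\rangle .$$
Since $X^\circ$ and $Y^\circ$ are interior points, $(Z_k)$ is bounded. Each cluster point solves $Q$ and therefore equals $Z$. □

In particular, regular instances are interior points of $\mathcal P_n^1$. Hence regularity holds on a generic set if and only if the stable instances form a generic set.

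## 3. Stability at a Given Instance

We begin with uniqueness and nondegeneracy. Let $\bar U(Z)$ consist of all limits of vectors $u_k\in U(Z_k)$ with $Z_k\to Z$. Define $\bar V(Z)$ in the same way.

**Lemma 3.** *Let $Q$ be regular with solution $Z$.*

(a) *If $L\cap\bar U(Z)=\{0\}$, then every instance near $Q$ has a unique primal optimal solution, and all its dual optimal solutions are nondegenerate.*

(b) *Otherwise, $Q$ is a limit of instances that have a segment of primal optimal slacks and only degenerate dual optimal solutions.*

*The same holds with primal and dual interchanged, with $L^\perp\cap\bar V(Z)$ in place of $L\cap\bar U(Z)$.*

**Proof.** (a) Suppose that $Q_k\to Q$, that $Z_k$ solves $Q_k$, and that $u_k\in U(Z_k)\cap L_k$ are unit vectors. Then $Z_k\to Z$ by Lemma 2. As $\operatorname{rank}A=n$, any cluster point of $(u_k)$ lies in $L\cap\bar U(Z)$, a contradiction. Uniqueness follows from (1).

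(b) Let $0\ne u=Aa=\lim u_k$, where $u_k\in U(Z_k)$ and $Z_k\to Z$. After moving $X_k$ by at most $1/k$, we may assume $X_k\in\operatorname{ri}E(Y_k)$. This does not change $U(Z_k)$. Put $A_k:=A+(u_k-u)a^T/\|a\|^2$, so that $u_k=A_ka$.

Then $Q[A_k,Z_k]\to Q$, and $X_k+tu_k$ is optimal for this instance when $|t|$ is small. For every dual optimal $Y'$, this segment lies in $E(Y')$. So $Y'$ is degenerate.

The dual statements are proved in the same way. In (b), for $v_k\to v\in L^\perp\setminus\{0\}$, take $A_k:=A-v_kv_k^TA/\|v_k\|^2$. □

**Definition 2.** Let $N$ be the set of those $Z\in\mathbb R^m$ that are not strictly complementary. Put
$$\Sigma:=\operatorname{cl}N,\qquad \Sigma^+:=\Sigma\cup\{Z\mid (p,q)\text{ is constant on no neighborhood of }Z\}.$$

Both sets are closed and depend only on $\mathcal K$. The next lemma takes the place of the implicit function theorem in the SDP proof.

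**Lemma 4.** *If $Z\notin\Sigma$, then $\bar U(Z)=U(Z)$ and $\bar V(Z)=V(Z)$.*

**Proof.** Choose $r>0$ such that the closed ball of radius $2r$ about $Z$ misses $N$. Let $Z_k\to Z$ with $\|Z_k-Z\|\le r$, and put
$$D_k:=\{X_k+u\mid u\in U(Z_k),\ \|u\|\le r\}.$$
If $X'\in D_k\cap E(Y_k)$, then $X'-Y_k\notin N$, so $X'\in\operatorname{ri}E(Y_k)$. Thus $D_k\cap E(Y_k)$ is nonempty, closed, and open in the connected set $D_k$. Consequently $D_k\subset E(Y_k)$.

Now let $u_k\in U(Z_k)$ converge to $u\ne0$. Passing to the limit gives $X+ru/\|u\|\in E(Y)$, so $u\in U(Z)$. The reverse inclusion is trivial, and the proof for $V$ is symmetric. □

**Theorem 1.** *Let $Q$ be regular with solution $Z$. Then $Q$ is stable if and only if $Z\notin\Sigma$. It is rank stable if and only if $Z\notin\Sigma^+$.*

**Proof.** If $Z_k\in N$ and $Z_k\to Z$, then the instances $Q[A,Z_k]$ are not regular and converge to $Q$.

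Conversely, let $Z\notin\Sigma$. By Lemma 2, nearby instances have solutions, all of which are strictly complementary. By Lemmas 3 and 4, these solutions are nondegenerate. So $Q$ is stable.

Finally, Lemma 2 and (2) show that $(p,q)$ is constant near $Q$ as a function of the instance exactly when it is constant near $Z$. □

Thus the stability of a regular instance depends only on its optimal pair, and not on $A$ or $n$.

## 4. Characterization of Full Genericity

### 4.1. The Solution of a Random Instance

The map $X(\cdot)$ is the 1-Lipschitz gradient of the convex function $\frac12\|X(\cdot)\|^2$. So for almost all $Z$ it has a symmetric Jacobian $H=H(Z)$, with eigenvalues $\lambda_1,\dots,\lambda_m\in[0,1]$. For $J\subset\{1,\dots,m\}$ and $0\le j\le m$ put
$$w_J:=\prod_{i\notin J}\lambda_i\prod_{i\in J}(1-\lambda_i),\qquad \rho_j(Z):=\sum_{|J|=j}w_J .$$
Then
$$\det\big(\alpha H+\beta(I-H)\big)=\sum_{j=0}^m\rho_j\,\alpha^{m-j}\beta^j,\qquad \sum_{j=0}^m\rho_j=1.\tag{3}$$
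Moreover $\rho_j\ge0$, and $\rho_j>0$ exactly when $\dim\ker H\le j\le\operatorname{rank}(I-H)$.

For $\alpha,\beta>0$ let $T_{\alpha,\beta}(Z):=\alpha X(Z)-\beta Y(Z)$. These maps form a group of bi-Lipschitz bijections. Call a set *invariant* if all of them preserve it. The set $N$ and the functions $p,q$ are unchanged by these maps, so $\Sigma$ and $\Sigma^+$ are invariant.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, with density $\phi$. A *Gaussian instance* has independent standard normal entries.

**Proposition 1.** *Let $S\subset\mathbb R^m$ be closed and invariant. A Gaussian instance has a solution in $S$ with probability $\int_S\rho_n\,d\gamma$. If this integral vanishes, then for every $A$ of rank $n$, the pairs $(B,c)$ with a solution in $S$ form a null set.*

The formula is the primal-dual form of a result of Amelunxen and Bürgisser [2, Theorem 1.3], who express the law of the primal solution by curvature measures. The integrals correspond to the conic support measures; see Schneider [14]. We claim no originality for the formula, and we prove it directly in the form needed here.

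**Proof.** Let $P$ be the orthogonal projector onto $L$. For any projector $R$ write $R^\perp:=I-R$. If $\operatorname{rank}A=n$, then $Z$ solves $Q$ if and only if
$$\Phi_L(Z):=P^\perp X(Z)-PY(Z)=W,\qquad W:=P^\perp B-C,\quad C:=A(A^TA)^{-1}c.\tag{4}$$
For fixed $A$, the map $(B,c)\mapsto W$ is linear and onto. By Lemma 1, almost every $W$ has at most one preimage under $\Phi_L$.

For a Gaussian instance, $L$ is uniformly distributed. Given $L$, the direction of $C$ is uniform in $L$ and independent of $B$. As $S$ is invariant, the event $W\in\Phi_L(S)$ does not depend on the length of $C$. We may therefore take $W$ to be standard Gaussian and independent of $L$. By the area formula [7, 3.2.5], the desired probability is
$$\pi=\mathbb E_L\int_S|\det\nabla\Phi_L(Z)|\,\phi(\Phi_L(Z))\,dZ.\tag{5}$$

*The Jacobian.* For an orthogonal projector $R$ put
$$M(L,R):=P^\perp R^\perp+PR=\tfrac12\big(I+(2P-I)(2R-I)\big).$$
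The product on the right is orthogonal. So $M(L,R)$ has no negative real eigenvalue, and its determinant is nonnegative. The determinant vanishes unless $\operatorname{rank}R=n$, because $M(L,R)$ maps $\operatorname{im}R$ into $L$ and $\ker R$ into $L^\perp$. If $\operatorname{rank}R=n$, then $M(L,R)$ is almost surely invertible, since almost surely $L\cap\ker R=L^\perp\cap\operatorname{im}R=\{0\}$.

Take an orthonormal eigenbasis $(b_i)$ of $H$, and let $R_J$ project onto $\operatorname{span}\{b_i\mid i\in J\}$. We have $\nabla\Phi_L\,b_i=\lambda_iP^\perp b_i+(1-\lambda_i)Pb_i$. Multilinearity gives
$$\det\nabla\Phi_L(Z)=\sum_{|J|=n}w_J\det M(L,R_J)\ \ge0.\tag{6}$$
If $\rho_n=0$ almost everywhere on $S$, then (6) and the area formula show that $\Phi_L(S)$ is null for every $L$. This proves the second assertion.

*Averaging over $L$.* Let $R$ have rank $n$. By rotation invariance, there is a function $G$, depending only on $m$ and $n$, with
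$$\mathbb E_L\big[\det M(L,R)\,\phi(M(L,R)Z)\big]=G(\|R^\perp Z\|,\|RZ\|).$$
A linear change of variables for each $L$ yields
$$\int_{\mathbb R^m} G(\|R^\perp Z\|,\|RZ\|)\,dZ=1.\tag{7}$$

Almost everywhere outside $\Omega_0$ we have $H\in\{0,I\}$ and $\rho_n=0$. On $\Omega_0$, differentiating $X(T_{\alpha,\beta}Z)=\alpha X(Z)$ gives $HX=X$ and $HY=0$. So we may take $b_1=X/\|X\|$ and $b_2=Y/\|Y\|$. Then $w_J>0$ forces $1\notin J$ and $2\in J$. For such $J$ we have $R_J^\perp Z=X$, $R_JZ=-Y$, and $M(L,R_J)Z=\Phi_L(Z)$. Now (5) and (6) give
$$\pi=\int_{S\cap\Omega_0}\rho_n(Z)\,G(\|X\|,\|Y\|)\,dZ=\int G\,d\nu,$$
where $\nu$ is the image of the measure $\rho_n\,dZ$ on $S\cap\Omega_0$ under $Z\mapsto(\|X\|,\|Y\|)$.

*Homogeneity.* By (3), every bounded Borel set $\Omega$ satisfies
$$\operatorname{vol}(T_{\alpha,\beta}\Omega)=\sum_j\alpha^{m-j}\beta^j\int_\Omega\rho_j\,dZ.$$
Apply this to both sides of $T_{\alpha',\beta'}(T_{\alpha,\beta}\Omega)=T_{\alpha\alpha',\beta\beta'}\Omega$ and compare coefficients in $\alpha',\beta'$. We obtain
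$$\int_{T_{\alpha,\beta}\Omega}\rho_n\,dZ=\alpha^{m-n}\beta^n\int_\Omega\rho_n\,dZ .$$
Since $S$ is invariant, $\nu((0,\alpha]\times(0,\beta])$ is proportional to $\alpha^{m-n}\beta^n$.

Hence $\nu$ is a multiple of the image $\nu_0$ of Lebesgue measure under $Z\mapsto(\|R^\perp Z\|,\|RZ\|)$. By (7), $G$ has $\nu_0$-integral one, and so does $(2\pi)^{-m/2}e^{-(s^2+t^2)/2}$. The two functions therefore have the same $\nu$-integral. As $\|Z\|^2=\|X\|^2+\|Y\|^2$, the probability (5) equals $\int_S\rho_n\,d\gamma$. □

### 4.2. The Main Result

**Theorem 2.** *Let $\mathcal K\subset\mathbb R^m$ be a proper cone, $m\ge2$. For $1\le n\le m-1$, let $\pi_n$ be the probability that a Gaussian instance lies in $\mathcal P_n^1$ and is not stable. Then*
$$\pi_n=\int_\Sigma\rho_n\,d\gamma,\qquad \sum_{n=1}^{m-1}\pi_n=\gamma(\Sigma).\tag{8}$$
*For each such $n$ the following are equivalent:*

(i) *The stable instances form a generic subset of $\mathcal P_n^1$.*

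(ii) *For every $A$ of rank $n$ and almost all $(B,c)$, if $(A,B,c)\in\mathcal P_n^1$, then this instance is stable.*

(iii) *Almost every $Z\in\Sigma$ satisfies $n<\dim\ker H(Z)$ or $n>\operatorname{rank}(I-H(Z))$.*

*In particular, uniqueness, nondegeneracy, and strict complementarity are jointly generic for all $1\le n\le m-1$ if and only if $\Sigma$ has Lebesgue measure zero. The corresponding statements for rank stability hold with $\Sigma^+$ in place of $\Sigma$.*

**Proof.** By Lemma 1 and Theorem 1, the instances of $\mathcal P^1_n$ that are not stable coincide, up to a null set, with those having a solution in $\Sigma$. This also holds for each fixed $A$ of rank $n$. Proposition 1 now gives the first formula.

The interiors of $\mathcal K$ and $-\mathcal K^*$ miss $\Sigma^+$, and their boundaries are null sets. Almost everywhere on $\Omega_0$, the matrix $H$ has both eigenvalues $0$ and $1$, so $\rho_0=\rho_m=0$. The second formula follows from (3).

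The stable instances form an open set, so (i) means $\pi_n=0$. This is equivalent to $\rho_n=0$ almost everywhere on $\Sigma$, which is (iii). The second assertion of Proposition 1 gives (iii)⇒(ii), and Fubini's theorem gives (ii)⇒(i). The criterion for all $n$ follows from (8). The proof for $\Sigma^+$ is identical. □

### 4.3. Cones That Satisfy the Criterion

For the semidefinite cone, $X$ and $Y$ are the positive and negative parts of the matrix $Z$. Hence $\Sigma=\Sigma^+=\{Z\mid\det Z=0\}$, and Theorem 2 recovers [6, Theorem 10]. That theorem uses a parameter $C$ with $c=A^TC$. This makes no difference, since $(A,B,C)\mapsto(A,B,A^TC)$ is a submersion where $\operatorname{rank}A=n$.

**Corollary 1.** *The rank stable instances are generic for every $n$ if $\mathcal K$ is a finite product of proper cones, each of which*

(a) *is definable in an o-minimal expansion of the real field, or*

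(b) *has a smooth ($C^1$) and strictly convex compact base.*

**Proof.** Projections, faces, and relative interiors can be computed factor by factor. So a point lies outside $\Sigma^+$ if each of its components lies outside the corresponding set of its factor. It suffices to show that $\Sigma^+$ is null in cases (a) and (b).

(a) By Drusvyatskiy and Lewis [4, Theorem 3.3], the relative boundaries of the subdifferentials of a convex function have a null union. Apply this to $\frac12\|\cdot\|^2$ plus the indicator function of $\mathcal K$, and likewise of $\mathcal K^*$. It follows that $N$ is null.

The map $(1_N,p,q)$ is definable and takes finitely many values. By cell decomposition [15], it is constant on each of finitely many open cells whose union has a null complement. No open cell lies in $N$, so these cells miss $\Sigma^+$.

(b) On $\Omega_0$, the faces $E(Y)$ and $E^*(X)$ are the rays through $X$ and $Y$. So $\Sigma^+\subset\operatorname{bd}\mathcal K\cup-\operatorname{bd}\mathcal K^*$. □

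Case (a) covers the copositive, completely positive, exponential, and power cones. It is within reach of the methods of [3, 5]. Case (b) requires no definability, and by Klee [8] it covers the cones over most convex bodies in the sense of Baire category.

## 5. Cones Without Stable Instances

Although $N$ is always null, its closure can contain all of $\Omega_0$. To construct such cones, we insert densely many segments into the graphs of a convex function and of its conjugate.

### 5.1. A Convex Function with Dense Segments

Matrix norms below are spectral norms.

**Lemma 5.** *Let $d\ge2$, and let $\psi\in C^\infty(\mathbb R^d)$ satisfy $\|\nabla^2\psi\|<1$ on a closed ball $\mathcal B$ with center $z_0$. Let $w$ be a unit vector and $\sigma\in\{-1,1\}$. Then there are $\tilde\psi\in C^\infty(\mathbb R^d)$, equal to $\psi$ outside $\mathcal B$, and a segment $S=z_0+[-\delta,\delta]w\subset\mathcal B$ with $\delta>0$, such that*
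$$\|\nabla^2\tilde\psi\|<1\ \text{ on }\mathcal B\setminus S,\qquad \nabla^2\tilde\psi\,w=\sigma w\ \text{ on }S.$$

**Proof.** We may assume $z_0=0$ and $w=e_1$. Let $r$ be the radius of $\mathcal B$.

We first make $\psi$ affine near $0$ by a standard logarithmic cutoff. Let $\ell$ be the first-order Taylor polynomial of $\psi$ at $0$. Take a smooth $\kappa:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. For $\tau>0$ put $\chi(z):=\kappa(\tau\log(\|z\|/r))$, with $\chi(0):=0$. Then
$$\|z\|\,\|\nabla\chi\|+\|z\|^2\|\nabla^2\chi\|=O(\tau)$$
uniformly as $\tau\to0$. On $\mathcal B$ we also have $|\psi-\ell|\le\|z\|^2/2$ and $\|\nabla(\psi-\ell)\|\le\|z\|$. So $\ell+\chi(\psi-\ell)$ has Hessian $\chi\nabla^2\psi+O(\tau)$, whose norm on $\mathcal B$ is less than $1$ for small $\tau$. We may thus assume that $\psi$ is affine near $0$.

Choose $a\in C_c^\infty(\mathbb R)$ with $a''=1$ on $[-1,1]$ and $|a''|<1$ elsewhere. It is obtained by integrating twice a suitable even function with integral zero. Choose $b\in C_c^\infty(\mathbb R^{d-1})$ with $b(u)=1-\|u\|^2$ near $0$ and $0\le b(u)<1$ for $u\ne0$. Then $\|\nabla b\|^2\le C_0(1-b)$ for some constant $C_0$.

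For $g(z_1,z'):=a(z_1)b(\theta z')$ we have
$$I\pm\nabla^2g=\begin{pmatrix}1\pm a''b&\pm\theta a'\nabla b^T\\ \pm\theta a'\nabla b& I\pm\theta^2a\nabla^2b\end{pmatrix}.$$
For small $\theta>0$, the lower right block is at least $I/2$. Its Schur complement is then at least
$$1-|a''|b-2\theta^2(a')^2\|\nabla b\|^2\ \ge\ b(1-|a''|)+\tfrac12(1-b).$$
This is positive outside $[-1,1]e_1$, so $\|\nabla^2g\|<1$ there. On that segment, $\nabla^2g\,e_1=e_1$.

Now take $\tilde\psi(z):=\psi(z)+\sigma\delta^2g(z/\delta)$, with $\delta$ so small that the second term is supported in a ball inside $\mathcal B$ on which $\psi$ is affine. □

**Lemma 6.** *Let $d\ge2$ and $0<\varepsilon<1$, and let $f_0\in C^\infty(\mathbb R^d)$ have a positive definite Hessian everywhere. There are a convex function $f$ with $|f-f_0|\le2\varepsilon$ and a 1-Lipschitz map $h$ such that*
$$\operatorname{gph}\partial f=\{(z+h(z),\,z-h(z))\mid z\in\mathbb R^d\}.\tag{9}$$
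*Moreover, there are pairwise disjoint closed segments $S_k$ of positive length, with unit directions $w_k$ and signs $\sigma_k$, that have the following properties.*

(a) *For $z\neq z'$ and $\sigma=\pm1$, we have $h(z)-h(z')=\sigma(z-z')$ if and only if $z,z'\in S_k$ for some $k$ with $\sigma_k=\sigma$.*

(b) *For every point $z$, unit vector $w$, and sign $\sigma$, some subsequence satisfies $S_k\to\{z\}$, $w_k\to w$, and $\sigma_k=\sigma$.*

**Proof.** The conjugate $\varphi_0:=(f_0+\frac12\|\cdot\|^2)^*$ is smooth, with $0\prec\nabla^2\varphi_0\prec I$. So $\psi_0(z):=\frac12(\varphi_0(2z)-\|z\|^2)$ satisfies $\|\nabla^2\psi_0\|<1$.

Choose triples $(a_k,w_k,\sigma_k)$ that accumulate at every triple $(z,w,\sigma)$, with no two $w_k$ parallel. At step $k$, take a closed ball $\mathcal B_k$ that misses $S_1,\dots,S_{k-1}$, has radius $r_k\le\varepsilon2^{-k}$, and has center within $2^{-k}$ of $a_k$. Apply Lemma 5 to $\psi_{k-1},\mathcal B_k,w_k,\sigma_k$ to obtain $\psi_k$ and $S_k$. Inductively, $\|\nabla^2\psi_k\|<1$ outside $S_1\cup\dots\cup S_k$, and hence $\|\nabla^2\psi_k\|\le1$ everywhere. Property (b) holds by construction.

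The difference $\psi_k-\psi_{k-1}$ is supported in $\mathcal B_k$ and has Hessian norm at most $2$. So its gradient is bounded by $2r_k$ and its values by $2r_k^2$. Therefore $\psi_k$ and $\nabla\psi_k$ converge uniformly. The limit $\psi$ satisfies $|\psi-\psi_0|\le\varepsilon$, and $h:=\nabla\psi$ is 1-Lipschitz.

The function $\varphi(\zeta):=\frac14\|\zeta\|^2+2\psi(\zeta/2)$ is convex and has a 1-Lipschitz gradient. Hence $f:=\varphi^*-\frac12\|\cdot\|^2$ is convex [12, Proposition 12.60]. From $|\varphi-\varphi_0|\le2\varepsilon$ we get $|f-f_0|\le2\varepsilon$. The relation $\eta\in\partial f(\xi)$ is equivalent to $\xi=\nabla\varphi(\xi+\eta)$. Writing $\xi+\eta=2z$ gives (9).

It remains to prove (a). Later balls miss $S_k$, so $h=\nabla\psi_k$ on $S_k$. This proves the "if" part, and it also determines the sign when $z,z'\in S_k$.

Suppose now that $\Gamma=[z,z']$ lies in no $S_k$. At most one $S_k$ meets $\Gamma$ in more than one point. So $\Gamma\setminus\bigcup_kS_k$ has positive length. Since $\sum r_k<\infty$, for large $j$ the set
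$$F:=\Gamma\setminus\Big(\bigcup_kS_k\cup\bigcup_{k>j}\mathcal B_k\Big)$$
has positive length too. On $F$ we have $h=\nabla\psi_j$, so the derivatives of these two maps along $\Gamma$ agree almost everywhere on $F$.

Thus the derivative of $h$ with respect to arc length has norm less than $1$ almost everywhere on $F$. Its norm is at most $1$ almost everywhere on $\Gamma$. Integration gives $\|h(z)-h(z')\|<\|z-z'\|$. □

### 5.2. The Counterexamples

Let $m=d+2$. For a convex $f:\mathbb R^d\to\mathbb R$ with finite conjugate $f^*$, put
$$\mathcal K(f):=\{s(1,\xi,r)\mid s>0,\ r\ge f(\xi)\}\cup\mathbb R_+e_m .$$
Since $f$ grows superlinearly, this is the closed cone generated by $\{1\}\times\operatorname{epi}f$, and it is proper. Its dual is
$$\mathcal K(f)^*=\{t(r,-\eta,1)\mid t>0,\ r\ge f^*(\eta)\}\cup\mathbb R_+e_1.$$
By the Fenchel–Young inequality, the pairs in $\Omega_0$ are
$$X=s(1,\xi,f(\xi)),\quad Y=t(f^*(\eta),-\eta,1),\qquad s,t>0,\ \ \eta\in\partial f(\xi),\tag{10}$$
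together with the pairs $(se_m,te_1)$.

The latter pairs lie in a closed invariant null set. So Proposition 1 and Lemmas 1 and 2 give the following fact:
$$\text{regular instances with a solution of the form (10) are dense in }\mathcal P_n^1.\tag{11}$$

Convergence of cones will mean Hausdorff convergence of their intersections with the unit ball.

**Theorem 3.** *Let $m\ge4$. Every proper cone in $\mathbb R^m$ is a limit of proper cones $\mathcal K$ for which each of the following sets is dense in $\mathcal P_n^1$.*

*For $2\le n\le m-1$:*

(a) *the instances with a segment of primal optimal slacks and only degenerate dual optimal solutions;*

(b) *the instances with a unique solution, which satisfies $Y\notin\operatorname{ri}E^*(X)$.*

*For $1\le n\le m-2$:*

(c) *the instances with a segment of dual optimal solutions and only degenerate primal optimal solutions;*

(d) *the instances with a unique solution, which satisfies $X\notin\operatorname{ri}E(Y)$.*

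*In particular, for every $1\le n\le m-1$, each of uniqueness, nondegeneracy, and strict complementarity fails on a dense subset of $\mathcal P_n^1$, and no instance is stable.*

**Proof.** *Choice of the cone.* Convex bodies with $C^\infty$ boundary and positive curvature are dense among convex bodies [13, Section 3.4]. So it suffices to approximate a cone $\mathcal K_0$ with such a base. All the properties in question are preserved under $(\mathcal K,A,B,c)\mapsto(T\mathcal K,TA,TB,c)$ for invertible $T$. We may therefore assume that $e_m\in\operatorname{bd}\mathcal K_0$ and that the tangent cone there is $\{X\mid X_1\ge0\}$.

The section $\mathcal K_0\cap\{X_1=1\}$ has recession cone $\mathbb R_+e_m$. It meets each line $(1,\xi,0)+\mathbb Re_m$, because $e_m+\tau(1,\xi,0)\in\mathcal K_0$ for small $\tau>0$. Thus $\mathcal K_0=\mathcal K(f_0)$ for a finite, superlinear convex function $f_0$. Projective maps preserve smoothness and positive curvature, so $f_0$ is smooth with positive definite Hessian.

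Take $f$ from Lemma 6 and put $\mathcal K:=\mathcal K(f)$. This cone lies between $\mathcal K(f_0+2\varepsilon)$ and $\mathcal K(f_0-2\varepsilon)$. These two cones are images of $\mathcal K_0$ under linear maps that tend to the identity. Hence $\mathcal K\to\mathcal K_0$ as $\varepsilon\to0$.

*The faces.* Let $Z(s,t,z)$ be the pair (10) with $\xi=z+h(z)$ and $\eta=z-h(z)$. It depends continuously on $(s,t,z)$.

Suppose that $z\in S_k$ and $\sigma_k=1$. By Lemma 6(a), the parameters with the same $\eta$ are exactly the points of $S_k$. Since the segments are disjoint, no other parameter has the same $\xi$. Along $S_k$, both $\xi$ and $f(\xi)=\langle\xi,\eta\rangle-f^*(\eta)$ are affine in $z$. Therefore
$$(p,q)=(2,1),\qquad U=\operatorname{span}\{X,\ (0,w_k,\langle\eta,w_k\rangle)\}.\tag{12}$$
If $z$ is an endpoint of $S_k$, then $X\notin\operatorname{ri}E(Y)$.

In the same way, if $z\in S_k$ and $\sigma_k=-1$, then
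$$(p,q)=(1,2),\qquad V=\operatorname{span}\{Y,\ (\langle\xi,w_k\rangle,-w_k,0)\},\tag{13}$$
and $Y\notin\operatorname{ri}E^*(X)$ at the endpoints.

*The perturbations.* By (11), it suffices to approximate a regular instance $Q$ with solution $Z=Z(s,t,z)$.

Every vector of $Y^\perp$ is a linear combination of $X$ and some $(0,w,\langle\eta,w\rangle)$ with $\|w\|=1$. Hence (12) and Lemma 6(b) give $\bar U(Z)\supset Y^\perp$. Similarly, (13) gives $\bar V(Z)\supset X^\perp$. If $n\ge2$, then $L$ meets the hyperplane $Y^\perp$ nontrivially. If $n\le m-2$, then $L^\perp$ meets $X^\perp$ nontrivially. Lemma 3 now yields (a) and (c).

For (d), choose endpoints $z_k\to z$ of segments with sign $1$, and put $Z_k:=Z(s,t,z_k)$. We have $p(Z_k)=2\le m-n$ and $q(Z_k)=1\le n$. So almost every matrix $A'$ has rank $n$ and satisfies $U(Z_k)\cap L'=V(Z_k)\cap L'^\perp=\{0\}$. Choose such matrices $A_k\to A$. Then $Q[A_k,Z_k]\to Q$, and $Z_k$ is the only solution of this instance. This proves (d). Endpoints of segments with sign $-1$ give (b).

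Since $m\ge4$, every $n$ satisfies $n\ge2$ or $n\le m-2$. This proves the last assertion. □

In dimension three we use a different cone for each $n$.

**Proposition 2.** *For $m=3$ and each $n\in\{1,2\}$, there is a proper cone with no stable instance.*

**Proof.** Enumerate the rationals as $(a_k)$ and put
$$f(\xi):=\tfrac12\xi^2+\sum_k2^{-k}(|\xi-a_k|-|a_k|).$$
This function has a kink at each rational and is differentiable elsewhere. So the points with rational $\xi$ are dense in $\operatorname{gph}\partial f$. For the cone $\mathcal K(f)$ we have $V=X^\perp$ at those points. Hence $\bar V(Z)\supset X^\perp$ at every pair (10).

For $n=1$, the plane $L^\perp$ meets $X^\perp$ nontrivially. By Lemma 3 and (11), the open set of stable instances is empty. For $n=2$, use $\mathcal K(f^*)$, for which $\bar U(Z)\supset Y^\perp$. □

Proper cones in $\mathbb R^2$ are polyhedral, so Corollary 1 excludes counterexamples of smaller dimension. The next example shows that smoothness of the boundary alone does not give genericity.

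**Example 1.** Let $F\subset[0,1]$ be a Cantor set of positive measure. Choose a smooth $\theta\ge0$ whose zero set consists of $F$ and the closed middle thirds of its bounded gaps. By adjusting $\theta$ outside $[0,1]$, arrange that $\theta-1$ has compact support and $\int(\theta-1)=\int\xi(\theta-1)=0$. Then there is an $f$ with $f''=\theta$ and $f(\xi)=\xi^2/2$ for large $|\xi|$.

Near $e_3$, the cone $\mathcal K(f)\subset\mathbb R^3$ agrees with a quadratic cone. So its boundary is $C^\infty$ away from the origin.

The endpoints of the middle thirds give points of $N$, and they accumulate at every point of $F$. Thus $\Sigma$ contains all pairs (10) with $\xi\in F$. The parameters $(s,t,\xi)=(X_1,Y_3,X_2/X_1)$ are locally Lipschitz functions of $Z$ where $X_1>0$, so $\Sigma$ is not null. By Theorem 2, full genericity fails for some $n$.

## 6. Connection Between Uniqueness and the Other Properties

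If we ask only for open dense sets and let $n$ vary, uniqueness controls all the other properties.

**Theorem 4.** *For a proper cone $\mathcal K$ the following are equivalent:*

(i) *For every $1\le n\le m-1$, the instances with exactly one solution $Z$ contain an open dense subset of $\mathcal P_n^1$.*

(ii) *For every $1\le n\le m-1$, the rank stable instances form an open dense subset of $\mathcal P_n^1$.*

**Proof.** Clearly (ii) implies (i). Assume (i).

*Step 1.* Let $Q$ be regular, with its solution in an open set $\Omega$. By Lemmas 1 and 2, there is a regular $Q'$ arbitrarily near $Q$ that lies in the open set from (i) and has its solution $Z'$ in $\Omega$. Lemma 3 gives $L'\cap\bar U(Z')=L'^\perp\cap\bar V(Z')=\{0\}$. So $Z'$ has an open neighborhood $\Omega'\subset\Omega$ with
$$U(Z'')\cap L'=V(Z'')\cap L'^\perp=\{0\}\qquad\text{for all }Z''\in\Omega'.\tag{14}$$

*Step 2.* We show that every nonempty open $\Omega\subset\Omega_0$ has a nonempty open subset on which $p$ is constant and $X\in\operatorname{ri}E(Y)$.

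Let $p_0\in\{1,\dots,m-1\}$ be the minimum of $p$ on $\Omega$, attained at $X-Y$. Move $X$ slightly into $\operatorname{ri}E(Y)$. Then move $Y$ slightly to a point $\tilde Y\in\operatorname{ri}E^*(X)$. Every element of $E^*(X)$ vanishes on $E(Y)$, so $E(Y)\subset E(\tilde Y)$. Since $\tilde Y-\tau Y\in\mathcal K^*$ for small $\tau>0$, the reverse inclusion holds too.

We obtain a strictly complementary $Z=X-\tilde Y\in\Omega$ with $p(Z)=p_0$ and $U(Z)\perp V(Z)$. Put $n:=m-p_0$ and choose $A$ with image $U(Z)^\perp$. Then $(A,X,A^T\tilde Y)$ is regular with solution $Z$, and Step 1 provides $L'$ and $\Omega'$.

By (14) and the minimality of $p_0$, we have $p=p_0$ on $\Omega'$. The projector $P^\perp$ onto $L'^\perp$ therefore maps each $U(Z'')$, $Z''\in\Omega'$, isomorphically onto $L'^\perp$. By (1) and (14), the map $\Phi:=\Phi_{L'}$ from (4) is injective on $\Omega'$. By invariance of domain, it is a homeomorphism of $\Omega'$ onto an open set.

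Fix $Z_1\in\Omega'$. Let $D\subset\Phi(\Omega')$ be an open ball of the affine space $\Phi(Z_1)+L'^\perp$, centered at $\Phi(Z_1)$. For $W\in D$, let $(X_W,Y_W)$ be the pair in $\Omega'$ that $\Phi$ maps to $W$. If $X\in E(Y_W)$ is close to $X_W$, then $X-Y_W\in\Omega'$ and
$$\Phi(X-Y_W)=W+P^\perp(X-X_W)\in D.$$
These points $X$ include a nonempty open subset of $\operatorname{span}E(Y_W)$. So each nonempty level set of $W\mapsto Y_W$ has interior points in $D$.

This continuous map therefore takes only countably many values. As $D$ is connected, it is constant and equals $Y_1$. Consequently, $P^\perp E(Y_1)$ contains a neighborhood of $P^\perp X_1$ in $L'^\perp$. By the isomorphism above, $X_1\in\operatorname{ri}E(Y_1)$.

*Step 3.* Apply the dual version of Step 2 inside $\Omega'$, using $L=V(Z)$ and $n=\min_{\Omega'}q$. This gives a nonempty open subset of $\Omega$ that misses $\Sigma^+$. Hence $\Omega_0\setminus\Sigma^+$ is dense in $\Omega_0$.

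Now let $Q$ be any regular instance, and apply Step 1 with $\Omega=\Omega_0$. Choose $Z''\in\Omega'\setminus\Sigma^+$ near $Z'$. Then $Q'[A',Z'']$ is near $Q$. It is regular by (14) and rank stable by Theorem 1. Regular instances are dense and rank stability is an open condition, so (ii) follows. □

**Remark 1.** The implication fails for a single $n$. Let $m\ge4$, and carry out Lemma 6 with all $\sigma_k=1$. Then $q=1$ on $\Omega_0$, so $\bar V(Z)=\mathbb RY$ there, while always $\bar U(Z)\subset Y^\perp$. For $n=1$, a regular instance has $Y\notin L^\perp$. By Lemma 3, uniqueness and nondegeneracy persist near every regular instance, so they are generic. Nevertheless, the proof of Theorem 3(d) shows that no instance is stable.

## 7. Conclusion

For general cones, the weak genericity of uniqueness, nondegeneracy, and strict complementarity cannot be strengthened to genericity. For $m\ge4$, an arbitrarily small change of the cone can destroy stability at every instance. Full genericity for all $1\le n\le m-1$ holds exactly when $\Sigma$ is a null set, and it holds with locally constant face dimensions exactly when $\Sigma^+$ is null. These results concern the persistence of the three properties and the continuity of the solution. They do not assert the smooth dependence on the data that is available in SDP.
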